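# Polynomially many paths suffice: Smoothed bounds and algorithms for tolls with a continuum of users

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tolls can induce selfish users with different valuations of time to form the flow of minimum average latency. When the valuations form a continuum, the users may then spread over $n^{\Omega(\log n)}$ paths of an $n$-node network. Fleischer showed that linearly many paths suffice in series parallel graphs, and used this to compute the tolls. She noted that in general graphs even verifying tolls is not known to take polynomial time.

We show that, with high probability, polynomially many paths suffice in *every multicommodity network* once the constant and linear terms of the latency functions are slightly perturbed. We assume smooth latency functions with convex total latency. We also assume polynomial bounds on their derivatives, on the density and spread of the valuations, and on the inverses of the demands and of the noise. Earlier smoothed bounds do not apply, because optimal tolls depend on the perturbation. Our main tool is a bound on the approximate eigenvalues that a real matrix can have with eigenvectors in $\{-1,0,1\}^m$.

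We also give an algorithm that, for any network and any distribution of valuations, computes tolls with error $\varepsilon$ in time polynomial in the input size, $\log(1/\varepsilon)$, and the unknown number of paths used. Under the assumptions above, tolls can therefore be computed to high precision in smoothed polynomial time.

*Keywords:* Selfish routing; Edge pricing; Smoothed analysis; Parametric shortest paths; Isolation lemma

## 1. Introduction

The time needed to cross an edge of a traffic network, its *latency*, grows with the flow on the edge. Users who minimize their own travel time generally fail to produce the *system optimal flow*, which minimizes average latency. Tolls can correct this. A user $a$ with *valuation of time* $\alpha(a)$ chooses a path that minimizes $\alpha(a)$ times its latency plus its toll. Tolls are *optimal* if these choices add up to the system optimal flow.

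Cole, Dodis and Roughgarden [7] proved that optimal tolls exist for a single commodity. Existence for many commodities was shown in [12,17,27], and for a continuum of valuations in [12,19]. With finitely many valuations, the tolls solve a linear program that has one copy of the network per valuation.

A continuum of valuations is common in transportation models [8], and it is harder to handle. Rounding the valuations gives error $\varepsilon$ at a cost polynomial in $1/\varepsilon$, which is exponential in the number of correct digits. The obstacle to doing better is the number of paths that the users take. As the valuation varies, the cheapest path can change $n^{\Theta(\log n)}$ times [6,15,20], even in planar graphs [13]. Fleischer [11] showed that in a series parallel graph with $m$ edges the users need only $m$ paths, and she obtained a polynomial algorithm for these graphs. She asked whether, in general graphs, one can even check in polynomial time that given tolls are optimal.

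We show that a small perturbation removes this obstacle in every network. We work in the smoothed model of Spielman and Teng [25]. An adversary picks the network, the commodities, smooth latency functions with convex total latency, and a distribution of valuations with bounded density. The constant and linear terms of each latency function then receive independent uniform noise. Under the normalizations of Section 2, the number of paths used under optimal tolls is polynomial with high probability (Theorem 3). The same proof applies to any nonatomic congestion game. The exponent is very large, so this is a statement about complexity and not a practical estimate.

If the tolls and the perturbed latencies were independent, such a bound would be known. The smoothed number of Pareto optimal solutions is polynomial [1,4,23], as is the smoothed number of parametric shortest paths [22]. These results allow one objective to be adversarial at most, and it must be fixed *before* the noise is drawn. Optimal tolls are computed *after* the noise is drawn. They have as many degrees of freedom as the latencies, and their purpose is to make certain users indifferent. We must show that they do not recreate the near-ties that the noise destroyed.

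Ties caused by market-clearing prices were studied by Hsu et al. [16], for buyers with generic unit demand or matroid based valuations. Here the users have no randomness of their own, since they all see the same $m$ latencies. We prove that if many users are nearly indifferent, then a single real matrix has approximate eigenvectors in $\{-1,0,1\}^m$ for a large set of eigenvalues. We then prove that no such matrix exists (Lemma 4).

A bound at the optimal tolls is not yet an algorithm, since a search for them may pass through tolls that induce very many paths. Our second result is an algorithm whose running time depends only on the number of paths at the optimum (Theorem 11). It works in every network, for every nondecreasing $\alpha$, and it uses only the oracle for $\alpha$ assumed in [11]. Together, the two results give tolls to any precision in smoothed polynomial time. For continuous $\alpha$ and exact real arithmetic, they also answer Fleischer's verification question in the smoothed sense (Section 4.4). We make no claim about that question in the worst case.

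## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. There are $K$ commodities. Commodity $i$ has a source, a sink and a demand $d_i>0$, with $\sum_i d_i=1$. Let $\mathcal P_i\subseteq\{0,1\}^E$ be its set of simple paths. Its users form a closed interval $A_i$ of length $d_i$, and these intervals are disjoint. The *mass* of a set of users is its Lebesgue measure. The function $\alpha$ takes values in $[0,1]$ and is nondecreasing on each $A_i$.

An *assignment* is a measurable map $x$ with $x(a)\in\operatorname{conv}\mathcal P_i$ for $a\in A_i$. Its *flow* is $\bar x=\int x(a)\,da$. The flows form the polytope $Q=\sum_i d_i\operatorname{conv}\mathcal P_i$. Given latency functions $l_e$, a system optimal flow minimizes $\sum_e f_el_e(f_e)$ over $f\in Q$.

Fix a vector $\ell$ of edge latencies and a vector $\tau$ of tolls, and let
$$D_i(\lambda,\tau)=\min_{P\in\mathcal P_i}(\lambda\ell+\tau)\cdot P .$$
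The *regret* of $y\in\operatorname{conv}\mathcal P_i$ at valuation $\lambda$ is $(\lambda\ell+\tau)\cdot y-D_i(\lambda,\tau)$. We write $\operatorname{reg}_\tau(x)$ for the integral of the users' regrets. Put
$$\operatorname{cost}(x)=\int\alpha(a)\,\ell\cdot x(a)\,da,\qquad \Phi(\tau)=\sum_i\int_{A_i}D_i(\alpha(a),\tau)\,da .$$
Then
$$\operatorname{reg}_\tau(x)=\operatorname{cost}(x)+\tau\cdot\bar x-\Phi(\tau).\tag{1}$$
The pairs $(\operatorname{cost}(x),\bar x)$ form a compact convex set. Hence $\Phi$ is concave, and its supergradients at $\tau$ are exactly the flows of the assignments with zero regret. If $x$ has zero regret under $\tau$, and $x'$ has zero regret under $\tau'$, then (1) gives
$$\operatorname{reg}_\tau(x')+\operatorname{reg}_{\tau'}(x)=(\tau-\tau')\cdot(\bar x'-\bar x).\tag{2}$$

An assignment $x$ is a *Nash assignment* for $\tau$ if it has zero regret when $\ell_e=l_e(\bar x_e)$. Tolls $\tau\ge0$ are *optimal* if the system optimal flow is the flow of a Nash assignment.

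A flow $f$ is *minimal* if no other flow $f'$ satisfies $f'\le f$. With positive nondecreasing latencies, a system optimal flow is minimal. The next lemma is essentially from [12]. We include the short proof because we need the explicit bound.

**Lemma 1.** *Let $f$ be a minimal flow and let $\ell\in[0,L]^E$. There are tolls $\tau^*\in[0,\,m!\,mL]^E$ under which some assignment with flow $f$ has zero regret.*

**Proof.** By (1), the concave function $\Phi(\tau)-\tau\cdot f$ is bounded above. If $\alpha$ is a step function, it is piecewise linear. Its maximum over $\tau\ge0$ is then attained at a point fixed by $m$ independent equations, each of the form $\tau_e=0$ or $\tau\cdot(P-P')=-\lambda\,\ell\cdot(P-P')$. By Cramer's rule this point lies in the stated box.

Every $\alpha$ is a uniform limit of step functions, so the box always contains a maximizer $\tau^*$. Optimality of $\tau^*$ gives an assignment with zero regret and $\bar x\le f$. Minimality gives $\bar x=f$. □

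**The smoothed model.** For $W\ge2$, an instance is *$W$-smoothed* if the following hold.

1. $n,m,K\le W$, and every $d_i\ge1/W$.
2. Valuations lie in $[1/W,1]$. The users whose valuations lie in an interval $I$ have mass at most $W|I|$.
3. $l_e(t)=h_e(t)+p_e+q_et$. The function $h_e$ is nonnegative, nondecreasing and $C^3$ on $[0,1]$, and $t\,h_e(t)$ is convex. It and its first three derivatives are at most $W$ in absolute value.
4. The numbers $p_e,q_e$ are independent and uniform on $[0,\sigma]$, where $1/W\le\sigma\le1$.

Everything except $(p,q)$ is chosen by an adversary. Almost surely all $p_e$ and $q_e$ are positive, so the system optimal flow $f$ is unique and minimal. For such an instance, $\ell$ denotes the vector $(l_e(f_e))_e$.

**Lemma 2.** *In a $W$-smoothed instance, let $x$ be an assignment with flow $f$, and let $f'$ be the flow of a Nash assignment for $\tau$. Then $\|f'-f\|_2^2\le W\operatorname{reg}_\tau(x)/\min_e q_e$.*

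**Proof.** Let $x'$ be the Nash assignment, let $\ell'$ be its latencies, and let $r(a)$ be the regret of user $a$ in $x$. For almost every user,
$$(\alpha\ell'+\tau)\cdot(x'-x)\le0\qquad\text{and}\qquad(\alpha\ell+\tau)\cdot(x-x')\le r .$$
Add these, divide by $\alpha\ge1/W$, and integrate. This gives $(\ell'-\ell)\cdot(f'-f)\le W\operatorname{reg}_\tau(x)$. The left side is at least $\sum_e q_e(f'_e-f_e)^2$. □

Thus under optimal tolls every Nash assignment has flow $f$. By (2), all optimal tolls have the same Nash assignments. We show in Lemma 6 that distinct paths almost surely have distinct latencies. Ties then occur at only finitely many valuations, so the Nash assignment is unique up to a null set. It puts each user on a single path, and the users of a path within one commodity form an interval.

## 3. Polynomially many paths suffice

Let $N$ be the number of pairs $(i,P)$ such that, under optimal tolls, a positive mass of users of commodity $i$ takes path $P$.

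**Theorem 3.** *There is an absolute constant $c$ such that, for every $W$-smoothed instance and every $\delta\in(0,1)$, we have $N\le(W/\delta)^c$ with probability at least $1-\delta$.*

A $W$-smoothed instance is also $W'$-smoothed for every $W'\ge W$. So it suffices to assume that $W\ge100$ is an integer and to prove
$$\Pr[N>W^{10000}]\le1/W.\tag{3}$$
We use the following parameters, which we have not tried to optimize:
$$\kappa=W^{-6},\qquad\theta=W^{-15},\qquad\beta=W^{-20},\qquad\eta=W^{-4900},\qquad k=2500 .$$

*Intuition of proof.* By (1), the Nash assignment minimizes $\ell\cdot\int\alpha x$ among the assignments with flow $f$. The tolls do not appear in this problem, so the noise in $\ell$ nearly determines the vector $\int\alpha x$ of every near-optimal assignment.

Now suppose that many users $a$ are nearly indifferent between two paths, with difference $v(a)$. Any way of switching these users that preserves the flow must nearly preserve $\int\alpha x$. By duality, some matrix $T$ satisfies $Tv(a)\approx\alpha(a)v(a)$ for most of them. Lemma 4 rules this out.

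So few users are nearly indifferent, and small changes in the tolls cause only small changes in the flow. Since $f$ is random, the tolls are then unlikely to lie in the small region where one valuation has many nearly cheapest paths. A union bound over a grid of valuations finishes the proof.

### 3.1. Integer vectors are rarely approximate eigenvectors

**Lemma 4.** *Let $T$ be any real $m\times m$ matrix, and let $0<\rho\le1$. The set of $\lambda\in[0,1]$ for which some nonzero $v\in\{-1,0,1\}^m$ satisfies $\|Tv-\lambda v\|_\infty\le\rho$ has measure at most $8m\rho^{1/52}$.*

Integrality is essential. For the shift matrix, $(1,\lambda,\dots,\lambda^{m-1})$ is an eigenvector up to error $2^{-m}$ for every $\lambda\in[0,1/2]$. The lemma is in the spirit of the nondivergence estimates for lattices of Kleinbock and Margulis [18], but we need a polynomial dependence on the dimension.

**Proof.** For an interval $I=[a,b]\subseteq[0,1]$, define the norm
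$$\|v\|_I=\max_e\frac{|(Tv)_e-av_e|+|(Tv)_e-bv_e|}{b-a}.$$
It has three properties.

(i) $\|v\|_\infty\le\|v\|_I$, by the triangle inequality.

(ii) If $I'=[a',b']\subseteq I$, then $\|v\|_I\le\|v\|_{I'}$. To see this, write $(v_e,(Tv)_e)=y(1,a')+z(1,b')$. The quotient for $I'$ equals $|y|+|z|$. The quotient for $I$ is a norm on $\mathbb R^2$ that equals 1 at both $(1,a')$ and $(1,b')$.

(iii) Let $I_1=[a_1,a_1+w]$ and $I_2=[a_2,a_2+w]$ lie in $I$, with $a_2-a_1\ge512w$. Then
$$\|v\|_I\le\|v\|_{[a_1,a_2]}\le(\|v\|_{I_1}+\|v\|_{I_2})/512,$$
because $|(Tv)_e-a_jv_e|\le w\|v\|_{I_j}$ for $j=1,2$.

Define
$$B_I(R)=\{v\in\mathbb Z^m:\|v\|_I\le R\},\qquad H(I)=\int_0^\infty\ln|B_I(R)|\;R^{-5/4}\,dR .$$
By (i), $H([0,1])\le m\int_1^\infty\ln(3R)R^{-5/4}dR\le21m$. By (ii), $H$ does not increase when we pass to a subinterval.

Let $I_1,I_2$ be as in (iii). Addition maps $B_{I_1}(R)\times B_{I_2}(R)$ into $B_I(2R)$. If $v_1+v_2=v_1'+v_2'$, then $v_1-v_1'=v_2'-v_2$ has norm at most $2R$ for both $I_1$ and $I_2$. By (iii) it lies in $B_I(R/128)$. Therefore
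$$|B_{I_1}(R)|\,|B_{I_2}(R)|\le|B_I(2R)|\,|B_I(R/128)| .$$
Taking logarithms and integrating gives
$$H(I_1)+H(I_2)\le(2^{1/4}+2^{-7/4})H(I)\le\tfrac32H(I).$$

Cut $I$ into 1024 equal parts. Any two parts on which $H$ exceeds $\frac34H(I)$ are fewer than 512 positions apart, so there are at most 512 such parts. The average of $H$ over all parts is therefore at most $\frac78H(I)$. Starting from $[0,1]$, repeat this $j=\lfloor\log_{1024}(1/\rho)\rfloor$ times. We obtain equal intervals of length at least $\rho$, over which the average of $H$ is at most $21m(7/8)^j$.

Suppose one of these intervals $I$ contains a $\lambda$ as in the statement, with vector $v$. Then $\|v\|_I\le1+2\rho/|I|\le3$. So $0,v,-v\in B_I(R)$ for $R\ge3$, and $H(I)\ge4\cdot3^{-1/4}\ln3>3$. By Markov's inequality, such intervals have total length at most $7m(7/8)^j$. This is at most $8m\rho^{1/52}$, since $(8/7)^{52}>1024$. □

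### 3.2. From probability to volume

The perturbation changes both $f$ and $\ell$. We show that the pair $(f,\ell)$ is nearly uniformly distributed at scale $\theta$. Call the perturbation *regular* if all $p_e$ and $q_e$ lie in $[\kappa,\sigma-\kappa]$, and no $f_e$ lies in $(0,\kappa)$.

Let $u_e=(t\,l_e)'(f_e)$ be the marginal cost of edge $e$. The flow $f$ is system optimal exactly when it minimizes $u\cdot f'$ over $f'\in Q$. Note that $2q_e\le(t\,l_e)''\le4W$.

**Lemma 5.** *The perturbation is regular with probability at least $1-8/W^2$.*

**Proof.** The condition on $p$ and $q$ fails with probability at most $4m\kappa/\sigma\le4W^2\kappa$.

Now fix everything except $p_e$. Suppose two values $t<t'$ of $p_e$ give optima $f,f'$ with $f_e,f'_e\in(0,\kappa)$. Their marginal costs satisfy $u'-u=(t'-t)\mathbf 1_e+\Delta$, where each $\Delta_g$ is $f'_g-f_g$ times a number in $[0,4W]$. Optimality gives $(u'-u)\cdot(f'-f)\le0$, so
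$$\|\Delta\|_2^2\le4W\,\Delta\cdot(f'-f)\le4W(t'-t)\kappa .$$
Since $f'_e>0$, some commodity $i$ has a $u'$-shortest path $P'$ through $e$. Since $f_e<d_i$, it has a $u$-shortest path $P$ that avoids $e$. Then $(u'-u)\cdot(P'-P)\le0$, so $t'-t\le\|\Delta\|_1\le\sqrt m\,\|\Delta\|_2$. Together these bounds give $t'-t\le4mW\kappa$.

Summing over $e$, the condition on $f$ fails with probability at most $4m^2W\kappa/\sigma\le4W^4\kappa$. □

Let $F$ be a face of $Q$. Let $F^\circ$ be its relative interior, $X$ the linear space parallel to it, and $E_F$ the set of edges whose flow is positive on $F^\circ$. If $f\in F^\circ$, we regard $(f,\ell)$ as a point of
$$\Omega_F=F^\circ\times\mathbb R^{E_F},$$
dropping the latencies of unused edges. Volumes in $F$ are taken in its own dimension.

For $S\subseteq\Omega_F$, let $S^+$ be the set of points of $\Omega_F$ at distance less than $2\theta$ from $S$ in the maximum norm. Call $S$ *$\xi$-thin* if every measurable $S'\subseteq S$ satisfies $\operatorname{vol}(S')\le\xi\operatorname{vol}(S'^+)$. The union of a $\xi$-thin set and a $\xi'$-thin set is $(\xi+\xi')$-thin. It suffices to test Borel sets $S'$. All other sets below are then projections of Borel sets, and hence measurable.

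**Lemma 6.** *Almost surely, $\ell\cdot v\ne0$ for all nonzero $v\in\{-1,0,1\}^E$. Moreover, let a $\xi$-thin set $S_F\subseteq\Omega_F$ be given for every face $F$. The probability that the perturbation is regular and that $(f,\ell)$ lies in some $S_F$ is at most $12\xi$.*

**Proof.** Fix $F$. The vectors $u$ that are minimized over $Q$ on all of $F$ form a cone $C_F$, which spans $X^\perp$. For fixed $q>0$, the formula
$$p_e=u_e-(t\,h_e)'(f_e)-2q_ef_e$$
is a bijection from $F^\circ\times C_F$ onto the set of $p$ whose optimum lies in $F^\circ$. Its derivative is block triangular with respect to $X\oplus X^\perp$. Its Jacobian is $\det(B^{\mathsf T}\operatorname{diag}(\mu)B)$, where $\mu_e=(t\,l_e)''(f_e)$ and the columns of $B$ are an orthonormal basis of $X$.

For $e\in E_F$, replace the variable $q_e$ by $\ell_e=u_e-f_e(h_e'(f_e)+q_e)$. Let $\omega$ consist of $u$ and the remaining $q_e$. In the coordinates $(f,\ell,\omega)$, the perturbation has density
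$$J=\sigma^{-2m}\det(B^{\mathsf T}\operatorname{diag}(\mu)B)\prod_{e\in E_F}f_e^{-1}$$
wherever $(p,q)\in(0,\sigma)^{2m}$.

This proves the first statement. If $v$ is nonzero on $E_F$, then $\ell\cdot v=0$ defines a null set in these coordinates. Otherwise it is a nontrivial linear equation in $p$.

For $e\in E_F$, the inverse formulas are
$$q_e=\frac{u_e-\ell_e}{f_e}-h_e'(f_e),\qquad p_e=2\ell_e-u_e-h_e(f_e)+f_eh_e'(f_e).$$
Start from a regular perturbation, keep $\omega$ fixed, and move $(f,\ell)$ by less than $2\theta$ within $\Omega_F$. Initially $f_e\ge\kappa$ and $0\le(u_e-\ell_e)/f_e\le2W$. So $q_e$ changes by at most $12W\theta/\kappa=12\kappa/W^2$, and $p_e$ changes by at most $4W\theta$. Thus $(p,q)$ stays in $(0,\sigma)^{2m}$.

Also, $\mu_e\ge2\kappa$ changes by at most $32\kappa/W^2$. Hence each $\mu_e$ and each $f_e$ changes by a fraction at most $16/W^2$. Since $(1-16/W^2)^{2m}\ge1/2$, the density $J$ changes by a factor of at most 2.

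Now fix $\omega$. Let $S_j$ be the set of points of $S_F$ that describe a regular perturbation with $2^j\le J<2^{j+1}$. On $S_j^+$ we have $2^{j-1}\le J<2^{j+2}$, so
$$\int_{S_j}J\le2^{j+1}\xi\operatorname{vol}(S_j^+)\le4\xi\int_{S_j^+}J .$$
Each point lies in at most three of the sets $S_j^+$, and all points of these sets describe possible perturbations. Sum over $j$, integrate over $\omega$, and sum over $F$. □

### 3.3. Few users are nearly indifferent

Fix a face $F$. It has the form $\sum_i d_iF_i$, where $F_i$ is a face of $\operatorname{conv}\mathcal P_i$, and every assignment with flow in $F$ has $x(a)\in F_i$ for almost all $a\in A_i$. In this subsection and the next, commodity $i$ may use only the paths in $F_i$. Regrets and $\Phi$ refer to these paths. Adding a vector of $X^\perp$ to $\tau$ then changes no regret, so we consider tolls $\tau\in X$, of arbitrary sign.

Call $\ell\in\mathbb R^{E_F}$ *generic* if distinct paths have distinct latencies. For generic $\ell$, almost every user has a unique cheapest path. So $\Phi$ is differentiable, and $\varphi(\tau)=\nabla\Phi(\tau)$ is the flow of these paths.

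We use the superadditivity of the Monge–Ampère measure [10, Chapter 2]. If $\psi_1,\psi_2$ are finite concave functions on a Euclidean space and $U$ is a Borel set, then
$$\operatorname{vol}\partial(\psi_1+\psi_2)(U)\ge\operatorname{vol}\partial\psi_1(U)+\operatorname{vol}\partial\psi_2(U).$$
Here $\partial\psi(U)$ is the set of all supergradients of $\psi$ at points of $U$. This lets us replace a fraction $\theta$ of the users by artificial ones, without losing much volume.

**Lemma 7.** *Fix a generic $\ell$. Let $\psi:\mathbb R^E\to\mathbb R$ be concave, with all its supergradients in $F$. Let $U\subseteq X$ be a Borel set with $\varphi(U)\subseteq F^\circ$. Then the set*
$$\{(1-\theta)\varphi(\tau)+\theta y:\ \tau\in U,\ y\in\partial\psi(\tau)\}$$
*lies in $F^\circ$, within distance $\theta$ of $\varphi(U)$. Its volume is at least $\frac12\operatorname{vol}\varphi(U)$.*

**Proof.** The first statement holds because $F\subseteq[0,1]^E$ is convex. For the second, apply superadditivity to the restrictions of $(1-\theta)\Phi$ and $\theta\psi$ to $X$. Restriction projects supergradients onto $X$, and this projection is an isometry on $F$. Finally, $(1-\theta)^m\ge1/2$. □

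We also need a continuous form of the isolation lemma [21,2]. For a nonempty set $\Gamma\subseteq[0,1]^{E_F}$, let $w_e(\ell)$ be the supremum of $|g_e-g'_e|$ over those $g,g'\in\Gamma$ whose values $\ell\cdot g$ and $\ell\cdot g'$ are within $\eta$ of the infimum over $\Gamma$.

**Lemma 8.** *The average of $w_e(\ell)$ over any axis-parallel cube of side $\theta$ is at most $3\sqrt{\eta/\theta}$.*

**Proof.** Fix the other coordinates of $\ell$, and let $\nu(t)$ be the infimum when $\ell_e=t$. The function $\nu$ is concave, with slopes in $[0,1]$. If $g$ is within $\eta$ of the infimum at $t$, then $\nu(t\pm s)\le\nu(t)+\eta\pm sg_e$ for $s>0$. Therefore
$$w_e\le\frac{2\nu(t)-\nu(t+s)-\nu(t-s)+2\eta}{s}.$$
The measure $-\nu''$ has total mass at most 1, so the second difference in the numerator has integral at most $s^2$ over $\mathbb R$. The average is thus at most $s/\theta+2\eta/s$. Take $s=\sqrt{\eta\theta}$. □

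Call a user *nearly indifferent* under $\tau$ if she has two distinct paths with regret at most $\eta$. Let $S_0$ be the set of points $(\varphi(\tau),\ell)\in\Omega_F$ such that $\ell$ is generic and the nearly indifferent users under $\tau$ have mass greater than $\beta$.

**Lemma 9.** *The set $S_0$ is $2W^{-3}$-thin.*

**Proof.** For $f\in F^\circ$, apply Lemma 8 to $\Gamma=\{\int\alpha x:\bar x=f\}$. Call $(f,\ell)$ *unstable* if $\sum_e w_e(\ell)>W^{-2438}$. We have $3m\sqrt{\eta/\theta}\le W^{-2441}$. So for each $f$, the unstable $\ell$ fill at most a fraction $W^{-3}$ of any cube of side $\theta$.

Define
$$\psi(\tau)=\frac1{2m}\sum_{e\in E}\big(\Phi(\tau+2\eta\mathbf 1_e)+\Phi(\tau-2\eta\mathbf 1_e)\big),\qquad f^\circ=(1-\theta)\varphi(\tau)+\theta\nabla\psi(\tau).$$

*Claim. If $\ell$ is generic and $(f^\circ,\ell)$ is not unstable, then the set $Y$ of nearly indifferent users under $\tau$ has mass at most $\beta$.*

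Let $x(a)$ be the cheapest path of user $a$ under $\tau$. Let $y_e^\pm(a)$ be her cheapest path under $\tau\pm2\eta\mathbf 1_e$. Each $y_e^\pm(a)$ has regret at most $2\eta$ under $\tau$. The assignment
$$x^\circ=(1-\theta)x+\frac\theta{2m}\sum_e(y_e^++y_e^-)$$
has flow $f^\circ$.

For $a\in Y$, let $e$ be the first edge on which two of her paths with regret at most $\eta$ differ. Then $y_e^-(a)$ uses $e$ and $y_e^+(a)$ does not. So $v(a)=y_e^-(a)-y_e^+(a)$ is a nonzero vector in $\{-1,0,1\}^{E_F}$.

Let $s:Y\to[-1,1]$ be measurable, with $\int_Y sv=0$. Then $x^\circ+\frac\theta{2m}sv$ is an assignment with flow $f^\circ$ and regret at most $2\eta\theta\le\eta$. By (1), its cost is within $\eta$ of the minimum among assignments with flow $f^\circ$. The same holds for $x^\circ$. Hence, for every $e\in E_F$,
$$\Big|\int_Y s\,\alpha\,v_e\Big|\le\frac{2m}\theta\,w_e(\ell).$$
By the duality of $L^1$ and $L^\infty$, the supremum of the left side over all such $s$ is the $L^1$ distance from $\alpha v_e$ to the span of the coordinates of $v$. Choosing a nearest point for each $e$ gives a matrix $T$ with
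$$\int_Y\|Tv(a)-\alpha(a)v(a)\|_1\,da\le\frac{2m}\theta\,W^{-2438}\le\rho^2,\qquad\text{where }\rho=W^{-1210}.$$
The users for whom the integrand exceeds $\rho$ have mass at most $\rho$. By Lemma 4, the valuations of the others lie in a set of measure at most $8m\rho^{1/52}$. So $Y$ has mass at most $\rho+8mW\rho^{1/52}\le\rho+8W^{-21}\le\beta$. This proves the claim.

Now let $S'\subseteq S_0$ be a Borel set. For each $\ell$, apply Lemma 7 with this $\psi$ to the set of all tolls $\tau$ such that $(\varphi(\tau),\ell)\in S'$ and the nearly indifferent users have mass greater than $\beta$. The resulting points $(f^\circ,\ell)$ form a set $S''$ with $\operatorname{vol}(S'')\ge\frac12\operatorname{vol}(S')$. By the claim, all of them are unstable.

For each $f^\circ$, tile $\mathbb R^{E_F}$ with cubes of side $\theta$. The set $S''$ fills at most a fraction $W^{-3}$ of each cube, and every cube that it meets lies in $S'^+$. Thus $\operatorname{vol}(S'')\le W^{-3}\operatorname{vol}(S'^+)$. □

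### 3.4. No valuation has many nearly cheapest paths

Lemma 9 still allows a small group of users to take a huge number of paths. We exclude this by packing many disjoint images of the bad flows into their neighborhood. An injection is used in a similar way in Ta-Shma's proof of the isolation lemma [26]. Bounding the number of nearly optimal solutions at each point of a grid follows Röglin and Teng [23].

A family of paths *shatters* $Z\subseteq E$ if every vector in $\{0,1\}^Z$ is the restriction of one of them. Fix a commodity $i$, a valuation $\lambda$, and a set $Z$ of $k$ edges. Let $S(i,\lambda,Z)$ be the set of points $(\varphi(\tau),\ell)\in\Omega_F$ such that $\ell$ is generic and

- **(a)** the nearly indifferent users under $\tau$ have mass at most $\beta$;
- **(b)** the paths of commodity $i$ with regret at most $\eta\beta$ at valuation $\lambda$ shatter $Z$.

**Lemma 10.** *The set $S(i,\lambda,Z)$ is $2W^{-3k}$-thin.*

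**Proof.** Let $S'$ be a Borel subset. Fix $\ell$, and let $U$ be the set of tolls that satisfy (a), (b) and $(\varphi(\tau),\ell)\in S'$. We may assume that $U$ is nonempty. Fix a point $r\in\sum_{j\ne i}d_jF_j$. For $z\in[0,1]^Z$, define the concave function
$$\psi_z(\tau)=\tau\cdot r+d_i\min\{(\lambda\ell+\tau)\cdot y:\ y\in F_i,\ y|_Z=z\}.$$
Its supergradients are the points $r+d_iy$ with $y$ a minimizer, and these lie in $F$. For $\tau\in U$, some convex combination of the paths in (b) restricts to $z$. So the minimum is over a nonempty set, and every minimizer has regret at most $\eta\beta$ at valuation $\lambda$.

Let $z$ range over the vectors whose entries are multiples of $W^{-3}$. There are at least $W^{3k}$ of them. For each, Lemma 7 gives a set of volume at least $\frac12\operatorname{vol}\varphi(U)$ within distance $\theta$ of $\varphi(U)$. It suffices to show that these sets are disjoint, since we can then integrate over $\ell$.

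Suppose the sets for $z$ and $z'$ meet. Then there are $\tau,\tau'\in U$, with corresponding minimizers $y,y'$, such that
$$(1-\theta)(\varphi(\tau')-\varphi(\tau))=\theta d_i(y-y').\tag{4}$$
The regret bounds for $y$ and $y'$ give
$$(\tau-\tau')\cdot(y-y')=(\lambda\ell+\tau)\cdot(y-y')+(\lambda\ell+\tau')\cdot(y'-y)\le2\eta\beta .$$
Let $x$ and $x'$ be the assignments to cheapest paths under $\tau$ and $\tau'$. By (2) and (4), $\operatorname{reg}_\tau(x')\le2\eta\beta$.

Consider a user who is not nearly indifferent under $\tau$ and takes different paths in $x$ and $x'$. Her regret in $x'$ under $\tau$ exceeds $\eta$, so such users have mass at most $2\beta$. With (a), this gives $\|\varphi(\tau')-\varphi(\tau)\|_\infty\le3\beta$. By (4),
$$\|z-z'\|_\infty\le\frac{3\beta}{\theta d_i}\le3W^{-4}<W^{-3}.$$
Hence $z=z'$. □

**Proof of Theorem 3.** Let $\Lambda$ be the set of multiples of $W^{-4923}$ in $(0,1]$. For each face $F$, let $S_F$ be the union of $S_0$ and all the sets $S(i,\lambda,Z)$ with $\lambda\in\Lambda$. By Lemmas 9 and 10, $S_F$ is $\xi$-thin with
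$$\xi=2W^{-3}+K\cdot W^{4923}\cdot m^k\cdot2W^{-3k}\le3W^{-3}.$$
By Lemmas 5 and 6, with probability at least $1-8W^{-2}-36W^{-3}\ge1-1/W$, the vector $\ell$ is generic and $(f,\ell)\notin S_F$, where $F$ is the face with $f\in F^\circ$. Assume this event.

Let $\tau$ be the projection onto $X$ of any optimal tolls, so that $f=\varphi(\tau)$. Since $(f,\ell)\notin S_0$, condition (a) holds. Hence (b) fails for every $i$, every $\lambda\in\Lambda$ and every $Z$.

By the Sauer–Shelah lemma [24], a family in $\{0,1\}^m$ that shatters no set of size $k$ has at most $\sum_{j<k}\binom mj\le W^{2k}$ members. So for each $i$ and each $\lambda\in\Lambda$, at most $W^{5000}$ paths have regret at most $\eta\beta=W^{-4920}$.

Path latencies lie in $[0,2W^2]$. A path that is cheapest for some user therefore has regret at most $2W^2\cdot W^{-4923}\le\eta\beta$ at the nearest point of $\Lambda$. It follows that $N\le K\cdot W^{4923}\cdot W^{5000}\le W^{10000}$. This proves (3). □

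**Remark.** The proof uses only that each $\mathcal P_i$ is a nonempty subset of $\{0,1\}^E$. So Theorem 3 holds, under the same assumptions, for every nonatomic congestion game with $m$ resources, however many strategies it has.

### 3.5. Perturbation is necessary

Without noise, the theorem fails even for one commodity, affine latencies and uniformly distributed valuations.

Take an acyclic graph with edge costs $\lambda\ell_e+\tau_e$ in which the cheapest path changes $n^{\Omega(\log n)}$ times [6,20]. Subdivide edges so that all source-sink paths have the same number of edges. We may change the parameter affinely, scale all costs, and add a constant to all $\ell_e$ or to all $\tau_e$. So we may assume that all changes occur in $(1/2,1)$, that $1\le\ell_e<2$, and that $\tau\ge0$.

Let the valuations be uniform on $[1/2,1]$. Let $f$ be the flow of the cheapest paths, delete the unused edges, and set
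$$l_e(t)=2\ell_e-2+(2-\ell_e)\,t/f_e .$$
Then $l_e(f_e)=\ell_e$, and every edge has marginal cost 2. So $f$ is system optimal, the tolls $\tau$ are optimal, and $n^{\Omega(\log n)}$ paths are used. Multiplying all latencies and tolls by $\min_e f_e$ gives an instance that satisfies conditions 1–3 of Section 2, with $p=q=0$ and $W$ polynomial in $n$.

## 4. Computing tolls for general α

In this section there is no randomness until Section 4.4. We are given rational demands, a rational flow $f$, and rational latencies $\ell\in[0,L]^E$, where $L\ge1$. The function $\alpha$ may have jumps and flat parts. As in [11], an oracle returns $\alpha(a)$ for a given user $a$. The length of its longest answer counts as part of the input size.

An assignment has *$N$ pieces* if the users can be split into $N$ intervals on each of which it is constant, up to a null set.

**Theorem 11.** *Let $f$ be a minimal flow in any multicommodity network, and let $\varepsilon\in(0,1)$. Let $x^*$ be an assignment with flow $f$ and $N$ pieces that has zero regret under some tolls. Without knowing $x^*$ or $N$, algorithm* FindTolls *returns tolls $\tau\ge0$ with $\operatorname{reg}_\tau(x^*)\le\varepsilon$. Its running time is polynomial in the input size, $N$ and $\log(1/\varepsilon)$.*

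Averaging an assignment over the users of one commodity who have the same set of cheapest paths preserves its flow and its zero regret. So one may take $N$ to be at most the number of user classes, when that is finite. One may take $N\le m$ in the series parallel setting of [11], and $N\le Kn^{O(\log n)}$ always [15].

### 4.1. Definitions

Let $R=m!\,mL$. Define
$$\Psi(\tau)=\Phi(\tau)-\tau\cdot f,\qquad U(x)=\operatorname{cost}(x)+R\sum_e[\bar x_e-f_e]^+ .$$
Thus $U(x)$ is the maximum of $\operatorname{cost}(x)+\tau\cdot(\bar x-f)$ over the box $[0,R]^E$. For $\tau$ in this box, (1) gives
$$U(x)-\Psi(\tau)=\operatorname{reg}_\tau(x)+\pi(x,\tau),\tag{5}$$
where $\pi(x,\tau)=R\sum_e[\bar x_e-f_e]^+-\tau\cdot(\bar x-f)\ge0$.

For an interval of users $I=[a,b]\subseteq A_i$, put $\lambda_I=(\alpha(a)+\alpha(b))/2$ and
$$\operatorname{err}(I)=|I|\,\big(2D_i(\lambda_I,\tau)-D_i(\alpha(a),\tau)-D_i(\alpha(b),\tau)\big).$$
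Let $3I$ be the interval with the same center as $I$ and three times its length. Let $s$ be the least positive integer with $2^{1-s}m(L+R)\le\varepsilon/4$, and let $\gamma=\varepsilon/(24s)$.

### 4.2. Algorithm FindTolls

The subroutine Sweep$(\tau,M)$ starts from the intervals $A_1,\dots,A_K$. It bisects an interval of largest err, and does this $M$ times. It then assigns each resulting interval $I$ to a cheapest path for valuation $\lambda_I$.

The algorithm runs the following steps for $M=K,2K,4K,\dots$ until it stops.

*Step 1. Collect assignments.* Run the ellipsoid method [14] on the box $[0,R]^E$. At a center $\tau_t$ inside the box, compute $x_t=\mathrm{Sweep}(\tau_t,M)$ and keep the half-space $(\bar x_t-f)\cdot(\tau-\tau_t)\ge0$. End the step when $\bar x_t=f$ or when the volume falls below $(\gamma/m)^m$.

*Step 2. Group the users.* Take the common refinement of all partitions built in Step 1. Cut each of its intervals $J$ at distances $2^{-j}|J|$ from both ends, for $j=1,\dots,s$. Call the resulting partition $\Pi$.

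*Step 3. Solve a linear program.* Over all $\tau\in[0,R]^E$ and all assignments $y$ that are constant on the intervals $I=[a,b]$ of $\Pi$, minimize
$$\sum_{I\in\Pi}|I|\Big(\lambda_I\,\ell\cdot y_I-\frac{D_i(\alpha(a),\tau)+D_i(\alpha(b),\tau)}2\Big)+R\sum_e[\bar y_e-f_e]^++\tau\cdot f .\tag{6}$$
Here $i$ is the commodity of $I$. If the minimum is at most $\varepsilon/2$, stop and return $\tau$.

Problem (6) is a linear program of polynomial size. Each $D_i$ is expressed by node potentials, and each $y_I$ by a unit flow, since canceling cycles does not increase (6). Representing a group of users by its two extreme valuations is taken from [11]. Greedy bisection is a classical method of approximation [3]. Using the ellipsoid method to collect solutions and then mixing them follows [5,14].

### 4.3. Analysis of algorithm FindTolls

Fix $\tau$ and $y\in\operatorname{conv}\mathcal P_i$. The regret $r(\lambda)$ of $y$ is nonnegative and convex in $\lambda$. For $I=[a,b]\subseteq A_i$, write $r_I=|I|\,(r(\alpha(a))+r(\alpha(b)))$. Then
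$$\int_I r(\alpha(t))\,dt\le r_I=2|I|\,r(\lambda_I)+\operatorname{err}(I).\tag{7}$$
If $3I\subseteq A_i$, we also have
$$r_I\le2\int_{3I}r(\alpha(t))\,dt.\tag{8}$$
This is clear if $\alpha(a)=\alpha(b)$. Otherwise, suppose that $r(\alpha(b))\ge r(\alpha(a))$. By convexity, the integrand is at least $r(\alpha(b))$ on the right third of $3I$. The other case is symmetric.

Finally, the two halves $I_1,I_2$ of $I$ satisfy
$$\operatorname{err}(I_1)+\operatorname{err}(I_2)\le\operatorname{err}(I)/2.\tag{9}$$
Indeed, $\operatorname{err}(I)/|I|$ is the integral of the tent function $[\min(\lambda-\alpha(a),\alpha(b)-\lambda)]^+$ against the measure $-\partial_\lambda^2D_i$. The tents of the two halves add up to at most the tent of $I$.

The next lemma says that Sweep competes with every assignment that has few pieces, even at tolls where the cheapest path changes very often.

**Lemma 12.** *Let $H=\lceil\log_2(2MmL/\gamma)\rceil$, and suppose that $\sqrt M>136N(H+1)$. For every $\tau\ge0$ and every assignment $x$ with $N$ pieces, the output of* Sweep$(\tau,M)$ *has regret at most $\operatorname{reg}_\tau(x)+\gamma$.*

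**Proof.** Let $g=\operatorname{reg}_\tau(x)+\gamma$, and suppose that the output has regret greater than $g$. By (7), the errors of its $M+K\le2M$ intervals sum to more than $g$. The largest error never increases during Sweep. So each of the $M$ bisected intervals had error greater than $g/(2M)$. We count the dyadic subintervals of $A_1,\dots,A_K$ with this property.

Since $\operatorname{err}(A_i)\le mL$, (9) shows that they all have depth at most $H$. Call $I$ a *boundary* interval if $3I$ contains an endpoint of a piece of $x$ in the same commodity. There are at most $8N$ boundary intervals at each depth. So there are at most $n_0=8N(H+1)$ of depth at most $H$.

Every other interval that we count is contained in a maximal non-boundary interval. This is a child of one of these boundary intervals, so there are at most $2n_0$ choices for it. By (7) and (8), its error is at most $2g$. By (9), at most $\min(2^j,4M2^{-j})$ of its descendants $j$ levels down have error greater than $g/(2M)$. The sum of these numbers over $j\ge0$ is at most $8\sqrt M$.

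Altogether $M\le n_0+16n_0\sqrt M\le136N(H+1)\sqrt M$, a contradiction. □

We state the rest of the analysis for any rational $f\in[0,1]^E$, so that it also applies to rounded data.

**Lemma 13.** (i) *If the algorithm returns $\tau$, then $\Psi(\tau)\ge\Psi(\tau')-\varepsilon$ for every $\tau'\in[0,R]^E$.*

(ii) *Suppose that $U(x^*)-\Psi(\tau^*)\le\gamma$ for some $\tau^*\in[0,R]^E$ and some assignment $x^*$ with $N$ pieces. Then the algorithm stops in time polynomial in the input size, $N$ and $\log(1/\varepsilon)$.*

**Proof.** The objective (6) equals $\frac12\sum_I r_I+\pi(y,\tau)$, where $r_I$ refers to $y_I$. By (5) and (7), it is at least $\frac12(U(y)-\Psi(\tau))$. So $U(y)-\Psi(\tau)\le\varepsilon$ when the algorithm stops. By (5), $\Psi(\tau')\le U(y)$. This proves (i).

For (ii), note that $H$ grows only logarithmically with $M$. So the hypothesis of Lemma 12 is met by some $M$ of polynomial size. We show that the algorithm stops for this $M$.

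Let $\tau$ be any point of the box. It lies in a subcube of side $\gamma/m$. Either some $\bar x_t$ equals $f$, or Step 1 cuts off a point of that subcube. In both cases $(\bar x_t-f)\cdot(\tau-\tau_t)\le\gamma$ for some $t$. Using Lemma 12 and (1),
$$
\begin{aligned}
\operatorname{cost}(x_t)+\tau\cdot(\bar x_t-f)&\le\operatorname{cost}(x_t)+\tau_t\cdot(\bar x_t-f)+\gamma\\
&\le\operatorname{cost}(x^*)+\tau_t\cdot(\bar x^*-f)+2\gamma\\
&\le U(x^*)+2\gamma .
\end{aligned}
$$
By the minimax theorem, some convex combination $y$ of the $x_t$ has $U(y)\le U(x^*)+2\gamma$. Hence $U(y)-\Psi(\tau^*)\le3\gamma$.

The assignment $y$ is constant on each interval $J$ of the common refinement. Step 2 cuts $J$ into $2s$ intervals $I$, and all but the two outermost satisfy $3I\subseteq J$. For each of these inner intervals, (8) bounds $\frac12r_I$ by the regret of $y$ on $J$. The outermost intervals have total mass $2^{1-s}$, and no regret exceeds $m(L+R)$. So the value of (6) at $(y,\tau^*)$ is at most
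$$2s\operatorname{reg}_{\tau^*}(y)+\pi(y,\tau^*)+\varepsilon/4\le2s\cdot3\gamma+\varepsilon/4=\varepsilon/2.\qquad\square$$

**Proof of Theorem 11.** Let $\tau^*$ be the tolls of Lemma 1. By (2), $x^*$ has zero regret under $\tau^*$, so $U(x^*)=\operatorname{cost}(x^*)=\Psi(\tau^*)$. Lemma 13(ii) bounds the running time. By (1) and Lemma 13(i), the output satisfies $\operatorname{reg}_\tau(x^*)=\Psi(\tau^*)-\Psi(\tau)\le\varepsilon$. □

### 4.4. Smoothed instances

**Corollary 14.** *Consider $W$-smoothed instances with rational demands, in which $\alpha$, $h_e$, $p_e$ and $q_e$ can be evaluated to any number of bits in polynomial time. There is an algorithm that, given $\varepsilon\in(0,1)$, returns tolls under which every Nash assignment has flow within Euclidean distance $\varepsilon$ of the system optimal flow. For every $\delta\in(0,1)$, with probability at least $1-\delta$ its running time is polynomial in the input size, $W/\delta$ and $\log(1/\varepsilon)$.*

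**Proof.** Let $x^*$ be the Nash assignment under optimal tolls, and let $\tau^*$ be as in Lemma 1, with $L=2W$. Choose a rational $\varepsilon'$ between $\varepsilon^2\min_eq_e/(4W)$ and twice that value. Let $\gamma$ be the parameter of FindTolls for accuracy $\varepsilon'$.

Compute approximations of $f$ and $\ell$ by convex programming, and truncate the binary expansions of the values of $\alpha$. Truncation keeps $\alpha$ nondecreasing. Since $\log R$ is polynomial, polynomially many bits ensure that every $U(x)$, and every $\Psi(\tau)$ on the box, changes by at most $\gamma/2$. Run FindTolls on the rounded data.

By Lemma 13(i), the true regret of $x^*$ under the output is at most $\varepsilon'+\gamma\le2\varepsilon'$. Lemma 2 then bounds the error in the flow. The pair $(x^*,\tau^*)$ satisfies the hypothesis of Lemma 13(ii) for the rounded data. By Theorem 3, with probability at least $1-\delta$, the assignment $x^*$ has at most $(2W/\delta)^c$ pieces and $\min_eq_e\ge\delta\sigma/(2m)$. □

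**Corollary 15.** *Consider $W$-smoothed instances in which $\alpha$ is continuous on each $A_i$. Assume that $f$ and $\ell$ are given, and that real arithmetic and the evaluation of $\alpha$ and its inverse have unit cost. For every $\delta\in(0,1)$ there is a test, running in time polynomial in $W/\delta$, that never accepts tolls that are not optimal. With probability at least $1-\delta$ over the perturbation, it accepts all optimal tolls.*

**Proof.** Given $\tau\ge0$, trace each function $D_i(\cdot,\tau)$ over $\alpha(A_i)$. The method of Eisner and Severance [9] does this with a number of shortest path computations proportional to the number of linear pieces. Reject once the work done shows that there are more than $(W/\delta)^c$ pieces in total. Otherwise use the inverse of $\alpha$ to compute the flow of the cheapest paths, and accept exactly when it equals $f$.

Accepted tolls are optimal by definition. Conversely, suppose that $\tau$ is optimal. Almost surely distinct paths have distinct latencies, so each linear piece belongs to a single path. A positive mass of users takes this path, because $\alpha$ is continuous. Hence there are exactly $N$ pieces, and on the event of Theorem 3 the test accepts. □

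## 5. Conclusions

Series parallel structure guarantees that a continuum of users needs few paths. We have shown that, for valuations of bounded density and under the normalizations of Section 2, a small perturbation of the latency functions gives a polynomial guarantee in every network. We have also shown that few paths at the optimum are enough to compute the tolls efficiently, whatever happens at other tolls.

Two questions remain. The first is the true exponent in Theorem 3. Much of our loss comes from the exponent $1/52$ in Lemma 4, and we do not know whether that lemma holds with a bound of the form $\mathrm{poly}(m)\,\rho$. The second is whether the bound on the density of valuations can be dropped. Theorem 11 and the result of [11] do not need it, but our proof of Lemma 9 does.

## References

[1] R. Beier, H. Röglin, B. Vöcking, The smoothed number of Pareto optimal solutions in bicriteria integer optimization, in: Proc. 12th IPCO, 2007, pp. 53–67.

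[2] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[3] M.Š. Birman, M.Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

[4] T. Brunsch, H. Röglin, Improved smoothed analysis of multiobjective optimization, J. ACM 62 (2015). arXiv:1111.1546.

[5] R. Carr, S. Vempala, Randomized metarounding, Random Structures Algorithms 20 (2002) 343–352.

[6] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

[7] R. Cole, Y. Dodis, T. Roughgarden, Pricing network edges for heterogeneous selfish users, in: Proc. 35th STOC, 2003, pp. 521–530.

[8] R.B. Dial, Network-optimized road pricing: Part II: Algorithms and examples, Oper. Res. 47 (1999) 327–336.

[9] M.J. Eisner, D.G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, J. ACM 23 (1976) 619–635.

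[10] A. Figalli, The Monge–Ampère Equation and Its Applications, European Mathematical Society, 2017.

[11] L. Fleischer, Linear tolls suffice: New bounds and algorithms for tolls in single source networks, Theoret. Comput. Sci. 348 (2005) 217–225.

[12] L. Fleischer, K. Jain, M. Mahdian, Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games, in: Proc. 45th FOCS, 2004, pp. 277–285.

[13] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, in: Proc. 60th FOCS, 2019. arXiv:1811.05115.

[14] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[15] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. thesis, University of California, Berkeley, 1980.

[16] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, R. Vohra, Do prices coordinate markets?, in: Proc. 48th STOC, 2016. arXiv:1511.00925.

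[17] G. Karakostas, S. Kolliopoulos, Edge pricing of multicommodity networks for heterogeneous selfish users, in: Proc. 45th FOCS, 2004.

[18] D. Kleinbock, G. Margulis, Flows on homogeneous spaces and Diophantine approximation on manifolds, Ann. of Math. 148 (1998) 339–360.

[19] P. Marcotte, D.L. Zhu, Existence and computation of optimal tolls in multiclass network equilibrium problems, Oper. Res. Lett. 37 (2009) 211–214.

[20] K. Mulmuley, P. Shah, A lower bound for the shortest path problem, J. Comput. System Sci. 63 (2001) 253–267.

[21] K. Mulmuley, U. Vazirani, V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[22] E. Nikolova, J. Kelner, M. Brand, M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, in: Proc. 14th ESA, 2006, pp. 552–563.

[23] H. Röglin, S.-H. Teng, Smoothed analysis of multiobjective optimization, in: Proc. 50th FOCS, 2009.

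[24] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[25] D. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[26] N. Ta-Shma, A simple proof of the isolation lemma, ECCC Report TR15-080, 2015.

[27] H. Yang, H.-J. Huang, The multi-class, multi-criteria traffic network equilibrium and systems optimum problem, Transportation Res. B 38 (2004) 1–15.
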